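# Optimal hedging of an informed broker observed through noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergault, Cardaliaguet and Yan showed that a broker who knows the drift of an asset, commits to a hedging strategy, and is perfectly observed by a continuum of traders should disclose the drift at a single critical time. This paper asks what happens when the traders see his hedging flow only through a Brownian noise of size $\varepsilon$. We keep their linear-quadratic mean field model, in which traders do not learn from prices. The broker sees the noisy record and may use any nonlinear or randomized strategy. For every non-constant square-integrable drift, and provided the critical time is unique and nondegenerate, we find the small-noise correction to his value. If the critical time is interior, the correction is a positive multiple of $\varepsilon^{4/3}$, given by a martingale transport problem. Disclosure then spreads over a window of width $\varepsilon^{2/3}$, with a Student profile when the drift is Gaussian. If disclosure is immediate, the correction is proportional to $\varepsilon^2$ times the entropy of the drift at resolution $\varepsilon$, and it can have either sign. If the broker never discloses, it is an explicit multiple of $\varepsilon^2\log(1/\varepsilon)$ that does not depend on the law of the drift.

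**Contents**

1. Introduction
2. Mathematical Model and Main Results
3. Mean Field Game and Stackelberg Problem
4. Information Leaking Strategies
5. Stackelberg Problem with Small Noise
6. Explicit examples
7. Conclusion

## 1 Introduction

A broker who hedges his clients' orders in a lit market leaves a public trace. If he has private information on the drift of the price, his clients can read it from this trace and trade on it. How much they learn depends on how well they can separate his orders from everyone else's.

Bergault, Cardaliaguet and Yan [8], building on Bergault, Cardaliaguet and Rainer [7], solve the broker's problem when the separation is perfect. He should act as if uninformed until a deterministic critical time, and then reveal everything. Perfect observation enters this conclusion twice: an arbitrarily small order can transmit any amount of information, and no order can be hidden. With any noise, transmitting information becomes costly and hiding becomes possible. It is not clear which effect dominates, or what remains of the critical time.

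Other models of brokers also feature leakage. Aqsha, Drissi and Sánchez-Betancourt [3] let a client filter the broker's flow from prices, using a postulated model of that flow. Cartea, Mathieu and Sánchez-Betancourt [9] study the information revealed by linear quoting rules. Here the traders apply Bayes' rule to the strategy actually used, and no form is imposed on that strategy.

Hiding orders in noise is the subject of Kyle [16] and Back [4], where the insider's profit is proportional to the size of the noise. Çetin [10] and Acciaio and Çetin [1] add quadratic costs and relate the equilibrium to entropy. De Meyer [12] describes informed trading through martingales of maximal variation, which are closely related to the martingale transport problem of Backhoff-Veraguas, Beiglböck, Huesmann and Källblad [5]. We borrow Kyle's linear trading rule, Back's idea of steering the observed flow, and the quantile coupling of [12]. Our broker has one more concern than an insider, since he cares about the date at which the others learn.

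Imperfect observation of a Stackelberg leader was studied by Bagwell [6], and by Maggi [17] for a privately informed leader. Related continuous-time models are those of Cisternas and Kolb [11] on signaling and of Aïd, Bonesini, Callegaro and Campi [2] on persuasion. We also use the identity between signal energy and information (Duncan [13], Kadota, Zakai and Ziv [15], Yor [20]). The role of Rényi's dimension [18] in Gaussian channels with small noise is known; see Wu and Verdú [19].

This paper determines the effect of a small noise on the game of [8], for the three nondegenerate positions of a unique critical time and for any non-constant square-integrable drift. To our knowledge, none of the three expansions was known, even for a Gaussian drift. They all come from one exact identity for the broker's payoff. In it, the effect of bluffing is controlled by the fact that his total hidden order is $\varepsilon$ times the difference of two Brownian motions.

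As in [8], the broker commits to his strategy and the traders do not use prices for inference. We work in the mean field limit, and we do not identify an exact optimizer at a fixed noise level.

Section 2 presents the model and an informal statement of the results. Section 3 defines the game, and Section 4 derives the payoff identity. Section 5 states and proves the three expansions. Section 6 shows that all three cases occur.

## 2 Mathematical Model and Main Results

We describe the market informally here. Precise definitions are given in Section 3.

### 2.1 Market Setup and Dynamics

Fix $T,\eta,\eta^B,a,a^B,\phi,\phi^B>0$ and $b\ge0$. The price follows
$$dS_t=(b\bar\nu_t+\mu)\,dt+\sigma\,dW^S_t ,$$
where $\bar\nu$ is the traders' mean execution rate and $W^S$ is an independent Brownian motion. The drift $\mu$ is known only to the broker. We assume throughout that
$$0<v_0:=\operatorname{Var}(\mu)<\infty .$$

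A representative trader buys from the broker at rate $\nu_t$ and price $S_t+\eta\nu_t$. The broker hedges at rate $\nu^B_t$ and price $S_t+\eta^B\nu^B_t$. The inventories satisfy
$$dQ_t=\nu_t\,dt,\qquad dQ^B_t=(\nu^B_t-\bar\nu_t)\,dt ,$$
with $Q_0$ square integrable and $Q_0^B$ deterministic.

In [8] the traders observe $\nu^B$. Here they observe only the public *tape*
$$Z_t=\int_0^t\nu^B_s\,ds+\varepsilon B_t ,$$
where $B$ is a Brownian motion representing unrelated orders.

### 2.2 Optimization Problems

Up to additive constants, the objectives of the trader and of the broker in [8] are
$$J(\nu)=\mathbb E\Big[\int_0^T\big\{Q_t(b\bar\nu_t+\mu)-\eta\nu_t^2-\phi Q_t^2\big\}dt-aQ_T^2\Big],\tag{2.1}$$
$$J^B(\nu^B)=\mathbb E\Big[\int_0^T\big\{Q^B_t(b\bar\nu_t+\mu)+\eta\nu_t^2-\eta^B(\nu^B_t)^2-\phi^B(Q^B_t)^2\big\}dt-a^B(Q^B_T)^2\Big].\tag{2.2}$$
We write $V_\varepsilon$ for the broker's value with noise $\varepsilon$, and $V_0$ for his value under perfect observation.

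### 2.3 Main Results

The following is an informal version of Theorems 5.1–5.3. The letter $H$ denotes Shannon entropy, in natural logarithms.

**Result 1.** *Assume that the critical time $t_c$ of the noiseless game is unique and nondegenerate, and let $\varepsilon\to0$.*

- *If $0<t_c<T$, then $V_\varepsilon-V_0\sim c\,\varepsilon^{4/3}$ with $c>0$. Every asymptotically optimal strategy releases the information at a root mean square distance of order $\varepsilon^{2/3}$ from $t_c$. For a given variance, $c$ is largest exactly when $\mu$ is Gaussian.*
- *If $t_c=0$, then $V_\varepsilon-V_0=(\Theta+o(1))\,\varepsilon^2H(\lfloor\mu/\varepsilon\rfloor)$. The constant $\Theta$ is explicit, does not depend on the law of $\mu$, and can have either sign.*
- *If $t_c=T$, then $V_\varepsilon-V_0=\frac{2\eta\eta^B}{\eta^B-\eta}\,\varepsilon^2\log(1/\varepsilon)+O(\varepsilon^2)$.*

The exponent $4/3$ has a simple explanation. Trading under cover during a window of length $\delta$ earns an amount of order $\varepsilon\sqrt\delta$. Disclosing at distance $\delta$ from an interior optimum costs an amount of order $\delta^2$. The two balance at $\delta=\varepsilon^{2/3}$.

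## 3 Mean Field Game and Stackelberg Problem

### 3.1 MFG Equilibrium of the Traders

Suppose that the broker's strategy is fixed. Let $(\mathcal F_t)$ be the usual augmentation of the filtration of $Z$, and set $\mu_t=\mathbb E[\mu|\mathcal F_t]$. A trader's control is admissible if it is progressively measurable for $\mathcal F^r_t=\mathcal F_t\vee\sigma(Q_0)$ and $\mathbb E\int_0^T\nu_t^2dt<\infty$.

**Definition 3.1.** An MFG equilibrium is a pair $(\nu,\bar\nu)$ such that $\nu$ maximizes (2.1) given $\bar\nu$, and $\bar\nu_t=\mathbb E[\nu_t|\mathcal F_t]$ for almost every $t$.

Lemma 4.2 shows that there is exactly one equilibrium.

### 3.2 Stackelberg Problem of the Informed Broker

An admissible strategy of the broker consists of a filtered probability space $(\Omega,(\mathcal G_t),\mathbb P)$, satisfying the usual conditions, which carries:

- a $\mathcal G_0$-measurable variable $\mu$ with the given law;
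- a $(\mathcal G_t)$-Brownian motion $B$;
- a progressively measurable process $\nu^B$ with $\mathbb E\int_0^T(\nu^B_t)^2dt<\infty$.

The inventory $Q_0$ is independent of $\mathcal G_T$. Thus the broker may use the drift, the past of the tape and private randomness.

**Definition 3.2.** The value $V_\varepsilon$ is the supremum of $J^B(\nu^B)$ over admissible strategies, when the traders play the associated MFG equilibrium.

## 4 Information Leaking Strategies

In this section we express the payoff of any strategy through the traders' beliefs. Below, $C$ and $c$ denote positive constants that depend neither on $\varepsilon$ nor on the strategy.

### 4.1 Explicit Computation for a Unit Drift

Suppose that at time $s$ all inventories are zero and everyone learns that the drift equals $1$. The traders' inventory $x=x^s$ then solves $x_s=0$ and
$$2\eta\dot x_t=\int_t^T(1+b\dot x_r-2\phi x_r)\,dr-2ax_T,\qquad s\le t\le T.\tag{4.1}$$
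The broker earns
$$G(s)=\max_{q:\,q_s=0}\ \Big\{\int_s^T\big(q(1+b\dot x)+\eta\dot x^2-\eta^B(\dot q+\dot x)^2-\phi^Bq^2\big)dt-a^Bq_T^2\Big\}.$$
Let $q^s$ be the maximizer and $y^s=\dot q^s+\dot x^s$ the corresponding hedging rate. The first-order condition is
$$2\eta^By_t=\int_t^T(1+b\dot x_r-2\phi^Bq_r)\,dr-2a^Bq_T .\tag{4.2}$$
We set $w(s)=2\eta^By^s_s$. This is the marginal value to the broker of inventory held at the moment of disclosure.

**Lemma 4.1.** *Equation (4.1) has a unique solution. The functions $G$ and $w$ are analytic on $[0,T]$, and $w>0$ on $[0,T)$. As $h\to0$,*
$$G(T-h)=\Big(\frac1{\eta^B}-\frac1\eta\Big)\frac{h^3}{12}+O(h^4),\qquad w(T-h)=h+O(h^2).\tag{4.3}$$

*Proof.* With $z=q+x$, equations (4.1) and (4.2) read
$$2\eta\ddot x+b\dot x-2\phi x=-1,\qquad x_s=0,\quad \eta\dot x_T+ax_T=0,$$
$$2\eta^B\ddot z-2\phi^Bz=-(1+b\dot x+2\phi^Bx),\qquad z_s=0,\quad \eta^B\dot z_T+a^Bz_T=a^Bx_T.$$
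By the maximum principle, the homogeneous problems have only the zero solution, and $x\ge0$. The coefficients are constant, so the solutions depend analytically on $s$.

Let $\psi$ solve $\eta^B\ddot\psi=\phi^B\psi$ with $\psi_s=1$ and $\eta^B\dot\psi_T+a^B\psi_T=0$. It is positive and decreasing. Multiplying the second equation by $\psi$ and integrating by parts gives
$$w(s)=(2a^B+b)\psi_Tx_T+\int_s^T\big(\psi+2\phi^B\psi x-b\dot\psi x\big)dt>0 .$$
Finally, for $s=T-h$, (4.1) and (4.2) give $\dot x_t=\frac{T-t}{2\eta}+O(h^2)$ and $y_t=\frac{T-t}{2\eta^B}+O(h^2)$. Substitution yields (4.3). ∎

### 4.2 Optimal Control of the Representative Trader

We first describe the traders' beliefs. A *channel* is a space carrying $\mu$ and $B$ as in Section 3.2, together with a progressively measurable process $\gamma$ such that $\mathbb E\int_0^T\gamma_t^2dt<\infty$. Its output is $Y=B+\int_0^\cdot\gamma_s\,ds$, and $(\mathcal F_t)$ is the augmented filtration of $Y$. Each strategy of the broker defines a channel through $\gamma=\nu^B/\varepsilon$. Set
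$$\alpha_t=\gamma_t-\mathbb E[\gamma_t|\mathcal F_t],\qquad I_t=B_t+\int_0^t\alpha_s\,ds .$$
For a strategy, $\varepsilon\alpha$ is the hidden part of the hedging rate.

The theorem of Fujisaki, Kallianpur and Kunita [14] states that the innovation $I$ is an $(\mathcal F_t)$-Brownian motion, and that every square-integrable $(\mathcal F_t)$-martingale is a constant plus a stochastic integral against $I$. Testing against $\int f\,dI$, for bounded $(\mathcal F_t)$-predictable $f$, identifies the integrand:
$$\mathbb E[X|\mathcal F_t]=\mathbb E[X]+\int_0^t\mathbb E[X\alpha_s|\mathcal F_s]\,dI_s\qquad\text{for }X\in L^2(\mathcal G_0).\tag{4.4}$$
In particular $d\mu_t=\theta_t\,dI_t$, where $\theta_t=\mathbb E[\mu\alpha_t|\mathcal F_t]$.

Let $v_t=\mathbb E[(\mu-\mu_t)^2]$. The *disclosure measure* $\Sigma$ on $[0,T]$ has density $\mathbb E[\theta_t^2]$, plus an atom of mass $v_T$ at $T$. Its total mass is $v_0$, and $\Sigma((t,T])=v_t$ for $t<T$.

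Let $\nu^\circ$ be the equilibrium rate when the drift is the constant $\mathbb E[\mu]$. It is affine in $Q_0$. It is obtained from two boundary value problems of type (4.1), one for the mean inventory and one, with $b=0$ and no source, for the deviation from the mean.

**Lemma 4.2.** *For every channel, the unique MFG equilibrium is given by*
$$\nu_t=\nu^\circ_t+\int_0^t\dot x^s_t\,d\mu_s .$$

*Proof.* By strict concavity, $\nu$ is optimal given $\bar\nu$ if and only if
$$2\eta\nu_t=\mathbb E\Big[\int_t^T(\mu+b\bar\nu_r-2\phi Q_r)\,dr-2aQ_T\,\Big|\,\mathcal F^r_t\Big].$$
The proposed control satisfies this condition by (4.1), since increments of the belief after $t$ have zero conditional mean.

Let $\Delta$ be the difference between the mean inventories of two equilibria. Conditioning on $\mathcal F_t$ gives $2\eta\,d\dot\Delta=(2\phi\Delta-b\dot\Delta)dt+dM$ for a square-integrable martingale $M$, with $\Delta_0=0$ and $\eta\dot\Delta_T=-a\Delta_T$. Integration by parts gives
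$$-a\,e^{bT/2\eta}\,\mathbb E[\Delta_T^2]=\mathbb E\int_0^Te^{bt/2\eta}\big(\eta\dot\Delta_t^2+\phi\Delta_t^2\big)dt .$$
Hence $\Delta=0$, and the two best responses coincide. ∎

### 4.3 Payoff of the Informed Broker

Let $y^\circ$ and $J^\circ$ be the broker's optimal rate and payoff when the drift is the constant $\mathbb E[\mu]$. Let $t_c$ maximize $G$ on $[0,T]$, and put
$$V_0=J^\circ+v_0\,G(t_c),\qquad D(t)=G(t_c)-G(t),\qquad \rho(t)=t+w(t).$$
Remark 4.5 checks that $V_0$ is the noiseless value. To a channel we associate the *public hedge* and the *timing loss*,
$$\hat\nu^B_t=y^\circ_t+\int_0^ty^s_t\,d\mu_s,\qquad \mathcal L=\int D\,d\Sigma ,$$
as well as
$$N=\int_0^T(\rho(s)-\rho(t_c))\,d\mu_s+(\rho(T)-\rho(t_c))(\mu-\mu_T),$$
$$\mathcal K=\varepsilon\int_0^T(\rho(t_c)-t)\,\mathbb E[\theta_t]\,dt-\mathcal L+\varepsilon\,\mathbb E[(I_T-B_T)N].\tag{4.5}$$
Finally, for a process $u$ with $U_t=\int_0^tu_s\,ds$, let
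$$\mathcal C(u)=\mathbb E\Big[\int_0^T(\eta^Bu_t^2+\phi^BU_t^2)\,dt+a^BU_T^2\Big].$$

**Lemma 4.3.** *Every admissible strategy satisfies*
$$J^B(\nu^B)-V_0=\mathcal K-\mathcal C(\nu^B-\hat\nu^B)\le\mathcal K-\eta^B\varepsilon^2\,\mathbb E\int_0^T\alpha_t^2\,dt .$$

*Proof.* Keep the traders' control fixed and write $\nu^B=\hat\nu^B+u$. The inventory $\hat Q^B$ associated with $\hat\nu^B$ is a deterministic function plus $\int_0^tq^s_t\,d\mu_s$. By Itô's isometry, the value of (2.2) at $\hat\nu^B$ is $J^\circ+\int G\,d\Sigma=V_0-\mathcal L$. Expanding the squares,
$$J^B(\nu^B)=V_0-\mathcal L+\mathbb E\int_0^Tu_t\Pi_t\,dt-\mathcal C(u),$$
where
$$\Pi_t=\int_t^T(\mu+b\bar\nu_r-2\phi^B\hat Q^B_r)\,dr-2a^B\hat Q^B_T-2\eta^B\hat\nu^B_t .$$

Insert $\mu=\mathbb E[\mu]+\int_0^Td\mu_s+(\mu-\mu_T)$. The deterministic part of $\Pi_t$ vanishes by optimality of $y^\circ$. By (4.2), the coefficient of $d\mu_s$ is zero for $s\le t$, and equals $s-t+w(s)$ for $s>t$. The coefficient of $\mu-\mu_T$ is $T-t=\rho(T)-t$. Therefore
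$$\Pi_t=(\rho(t_c)-t)(\mu-\mu_t)+N-\mathbb E[N|\mathcal F_t].$$
Since $\mathbb E[\Pi_t|\mathcal F_t]=0$ and $u_t-\mathbb E[u_t|\mathcal F_t]=\varepsilon\alpha_t$, we get
$$\mathbb E[u_t\Pi_t]=\varepsilon(\rho(t_c)-t)\,\mathbb E[\theta_t]+\varepsilon\,\mathbb E[\alpha_tN].$$
The identity follows from $\int_0^T\alpha_t\,dt=I_T-B_T$. The inequality follows from $\mathbb E[u_t^2]\ge\varepsilon^2\mathbb E[\alpha_t^2]$. ∎

Both $I_T$ and $B_T$ are centered Gaussian variables of variance $T$. So, however large the hidden orders are,
$$|\mathbb E[(I_T-B_T)N]|\le2\sqrt T\,\Big(\int(\rho-\rho(t_c))^2\,d\Sigma\Big)^{1/2}.\tag{4.6}$$

The next lemma turns any channel into a strategy.

**Lemma 4.4.** *For every channel, $V_\varepsilon-V_0\ge\mathcal K-\mathcal C(\varepsilon\alpha)$.*

*Proof.* Let $k_t=\hat\nu^B_t-\varepsilon\mathbb E[\gamma_t|\mathcal F_t]$, with $k_t=0$ for $t<0$. For $\tau>0$, take $\nu^B_t=\varepsilon\gamma_t+k_{t-\tau}$. The tape is
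$$Z_t=\varepsilon Y_t+\int_0^tk_{s-\tau}\,ds ,$$
and the integral is $\mathcal F_{(t-\tau)^+}$-measurable. By induction over intervals of length $\tau$, the processes $Z$ and $Y$ generate the same filtration. The strategy therefore has the same $\alpha$, $\hat\nu^B$ and $\mathcal K$ as the channel. As $\tau\to0$,
$$\nu^B-\hat\nu^B=\varepsilon\alpha+k_{\cdot-\tau}-k\to\varepsilon\alpha\quad\text{in }L^2([0,T]\times\Omega).$$
Lemma 4.3 concludes the proof. ∎

**Remark 4.5.** Under perfect observation, $u$ is adapted to the traders' filtration. The same computation, allowing the belief to jump, gives $J^B=V_0-\mathcal L-\mathcal C(u)$. Full disclosure at $t_c$ attains $V_0$, where $t_c=T$ means no disclosure. This is the critical time theorem [8, Theorem 4.3].

In the formula for $\beta_t$ in [8, Section 4.2], the two time arguments of the kernel $\Gamma$ are interchanged relative to [8, Section 4.1]. This does not affect the form of that theorem, but it changes the function that determines $t_c$. For this reason we have defined $G$ directly, and we do not use the numerical example of [8].

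## 5 Stackelberg Problem with Small Noise

### 5.1 Statement of the Main Results

From now on we assume that $t_c$ is the **unique** maximizer of $G$ on $[0,T]$, and we write $w_c=w(t_c)$. We call $t_c$ *nondegenerate* in each of the following cases.

- **(R1)** $0<t_c<T$ and $g:=-G''(t_c)/2>0$.
- **(R2)** $t_c=0$ and $g:=-G'(0)>0$.
- **(R3)** $t_c=T$ and $\eta^B\ne\eta$. By (4.3), $g:=\frac1{12}\big(\frac1\eta-\frac1{\eta^B}\big)$ is then positive.

With $m=2,1,3$ respectively, we have on $[0,T]$
$$D(t)=g|t-t_c|^m+O(|t-t_c|^{m+1}),\qquad D(t)\ge c\,|t-t_c|^m .\tag{5.1}$$

The first case involves the constant
$$\kappa(\mu)=\sup\Big\{\mathbb E\int_{-L}^L(\vartheta_s-s^2\vartheta_s^2)\,ds\ :\ \mathbb E[\mu]+\int_{-L}^L\vartheta_s\,dW_s\ \text{ has the law of }\mu\Big\}.\tag{5.2}$$
The supremum is over $L>0$ and over square-integrable processes $\vartheta$ that are predictable for a Brownian motion $W$ started at time $-L$. We also set $\lambda=\frac12(\pi/v_0)^{1/3}$.

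**Theorem 5.1.** *Assume (R1), and let $\delta=(w_c\varepsilon/g)^{2/3}$.*

*(a) As $\varepsilon\to0$,*
$$V_\varepsilon=V_0+\kappa(\mu)\,g^{-1/3}(w_c\varepsilon)^{4/3}+o(\varepsilon^{4/3}).$$

*(b) Let $d$ be the quadratic Wasserstein distance from the law of $\mu$ to $\mathcal N(\mathbb E[\mu],v_0)$. Then*
$$0<\kappa(\mu)\le\tfrac34(\pi^2v_0)^{1/3}-\lambda^2d^2 ,$$
*and $\kappa(\mu)=\frac34(\pi^2v_0)^{1/3}$ if $\mu$ is Gaussian.*

*(c) Every family of strategies with $J^B=V_\varepsilon-o(\varepsilon^{4/3})$ satisfies $\mathcal L\sim\frac13\kappa(\mu)g\delta^2$. In particular, $\int(t-t_c)^2d\Sigma$ is of exact order $\delta^2$.*

*(d) If $\mu$ is Gaussian, every such family satisfies, for all $s\in\mathbb R$,*
$$\frac{\operatorname{Var}(\mu_{t_c+\delta s})}{\operatorname{Var}(\mu)}\longrightarrow\int_{-\infty}^s\frac{2\lambda^3}{\pi(u^2+\lambda^2)^2}\,du .$$

The limit in (d) is the distribution function of a scaled Student law with three degrees of freedom.

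**Theorem 5.2.** *Assume (R2). As $\varepsilon\to0$,*
$$\frac{V_\varepsilon-V_0}{\varepsilon^2\,H(\lfloor\mu/\varepsilon\rfloor)}\longrightarrow\Theta:=\frac{w_c^2}{2g}-2\eta^B .$$

If $\mu$ is discrete with finite entropy, the denominator is equivalent to $\varepsilon^2H(\mu)$. If $\mu$ has a density, it is equivalent to $\varepsilon^2\log(1/\varepsilon)$ by [18]. More generally, the limit of $H(\lfloor\mu/\varepsilon\rfloor)/\log(1/\varepsilon)$, when it exists, is the Rényi dimension of $\mu$.

**Theorem 5.3.** *Assume (R3). As $\varepsilon\to0$,*
$$V_\varepsilon=V_0+\frac{2\eta\eta^B}{\eta^B-\eta}\,\varepsilon^2\log\frac1\varepsilon+O(\varepsilon^2).$$

We need three lemmas, which are proved in Section 5.3. The first is classical [13, 15, 20].

**Lemma 5.4.** *Let $\xi=f(\mu)$ be discrete with finite entropy.*

*(i) In any channel, the process $\bar\alpha_t=\mathbb E[\alpha_t|\mathcal F_t\vee\sigma(\xi)]$ satisfies*
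$$\mathbb E\int_0^r\bar\alpha_t^2\,dt=2H(\xi)-2H(\xi|\mathcal F_r),\qquad 0\le r\le T.$$

*(ii) Let $K$ be a functional of a Brownian motion $I$ on $[0,T]$, with the same law as $\xi$. There is a channel whose output and innovation both equal $I$, in which $\xi=K$, $\mu_T=\mathbb E[\mu|\xi]$ and $\mathbb E\int_0^T\alpha_t^2dt=2H(\xi)$.*

The second lemma shows that jumps and larger filtrations do not increase $\kappa$.

**Lemma 5.5.** *Let $M$ be a càdlàg martingale on $[-r,r]$ such that $M_r$ has the law of $\mu$. Let $W$ be a Brownian motion for the same filtration, with $W_{-r}=0$. Let $\Sigma^M$ be the measure on $[-r,r]$ with distribution function $\operatorname{Var}(M_s)$. For all $p_1,p_2>0$,*
$$p_1\,\mathbb E[M_rW_r]-p_2\int s^2\,d\Sigma^M\le p_1^{4/3}p_2^{-1/3}\kappa(\mu).$$

For the third lemma, put $H(\mu)=\infty$ if $\mu$ is not discrete. By data processing and lower semicontinuity of mutual information, $H(\lfloor\mu/\varepsilon\rfloor)\to H(\mu)\in(0,\infty]$. Define
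$$\xi=\begin{cases}\mu&\text{if }H(\mu)<\infty,\\ \mathbb E\big[\mu\,\big|\,\lfloor\mu/\varepsilon\rfloor\big]&\text{otherwise,}\end{cases}\qquad \mathsf H=H(\xi).\tag{5.3}$$
In both cases $\mathsf H\sim H(\lfloor\mu/\varepsilon\rfloor)$, $\mathsf H$ is bounded away from zero for small $\varepsilon$, and
$$\iota:=\|\mu-\xi\|_\infty=o(\varepsilon\sqrt{\mathsf H}).$$
For this $\xi$, let $e_t=\|\bar\alpha_t\|_{L^2}$. Let also $n_t=\|\mu-\mu_t\|_{L^{4/3}}$.

**Lemma 5.6.** *Consider channels, indexed by $\varepsilon$, such that $\int_0^Tv_t\,dt=O(\varepsilon^2\mathsf H)$. For each fixed $r\in(0,T]$,*
$$\int_0^re_t^2\,dt=(2+o(1))\mathsf H,\qquad n_r=o(\varepsilon\mathsf H),\qquad\int_0^Tn_t\,dt=o(\varepsilon\mathsf H).$$

We also use the standard bound $H(X)\le\frac12\log\big(2\pi e(\mathbb E[X^2]+\frac1{12})\big)$ for integer-valued $X$. Applied to $X=\lfloor\mu/\varepsilon\rfloor-\lfloor\mu_t/\varepsilon\rfloor$, it gives
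$$H(\lfloor\mu/\varepsilon\rfloor\,|\,\mathcal F_t)\le C+\tfrac12\log(1+v_t/\varepsilon^2).\tag{5.4}$$

### 5.2 Proof of Theorems 5.1–5.3

*Proof of Theorem 5.1.* Write $\kappa=\kappa(\mu)$. Note that $w_c\varepsilon\sqrt\delta=g\delta^2=g^{-1/3}(w_c\varepsilon)^{4/3}$. Since $\rho$ is Lipschitz, (4.5), (4.6), (5.1) and the Cauchy–Schwarz inequality give, for every channel,
$$\mathcal K=w_c\varepsilon\int_0^T\mathbb E[\theta_t]\,dt-\mathcal L+O(\varepsilon\sqrt{\mathcal L}).\tag{5.5}$$

(i) We first prove (b). Let $\vartheta^*_s=\frac1{2(s^2+\lambda^2)}$. Since $\pi=8\lambda^3v_0$, we have
$$\int_{\mathbb R}(\vartheta_s^*)^2ds=v_0,\qquad \int_{\mathbb R}\frac{ds}{4(s^2+\lambda^2)}=2\lambda^2v_0 .$$
Completing the square gives
$$\vartheta_s-s^2\vartheta_s^2=\lambda^2\vartheta_s^2+\frac1{4(s^2+\lambda^2)}-(s^2+\lambda^2)(\vartheta_s-\vartheta^*_s)^2 .$$
So any process $\vartheta$ with bounded time support and $\mathbb E\int\vartheta_s^2ds\le v_0$ satisfies
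$$\mathbb E\int(\vartheta_s-s^2\vartheta_s^2)\,ds\le3\lambda^2v_0-\lambda^2\,\mathbb E\int_{\mathbb R}(\vartheta_s-\vartheta^*_s)^2ds .\tag{5.6}$$
Here $3\lambda^2v_0=\frac34(\pi^2v_0)^{1/3}$.

If $\vartheta$ is admissible in (5.2), extend the increments of $W$ to $\mathbb R$. The variable $\int\vartheta^*dW$ is Gaussian with variance $v_0$, so the last expectation in (5.6) is at least $d^2$. If $\mu$ is Gaussian, truncate $\vartheta^*$ to $[-L,L]$ and renormalize it. The objective then tends to $3\lambda^2v_0$ as $L\to\infty$.

For positivity, realize the law of $\mu$ as a nondecreasing function of $(W_L-W_{-L})/\sqrt{2L}$. The objective is at least $c\sqrt L-L^2v_0$, which is positive for small $L$.

(ii) Next we prove the lower bound in (a). Fix an admissible $\vartheta$, and let $F=\mathbb E[\mu]+\int\vartheta\,dW$, where
$$W_s=\delta^{-1/2}(I_{t_c+\delta s}-I_{t_c-\delta L}).$$
Apply Lemma 5.4(ii) with $\xi=\lfloor\mu/\varepsilon\rfloor$ and $K=\lfloor F/\varepsilon\rfloor$. Then $|\mu_T-F|\le\varepsilon$ and $v_T\le\varepsilon^2$. Hence $\theta$ is within $\varepsilon$, in $L^2([0,T]\times\Omega)$, of the integrand $\delta^{-1/2}\vartheta_{(t-t_c)/\delta}$ of $F$. It follows that
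$$\int_0^T\mathbb E[\theta_t]\,dt=\sqrt\delta\,\mathbb E\int\vartheta_s\,ds+O(\varepsilon),\qquad\mathcal L=g\delta^2\,\mathbb E\int s^2\vartheta_s^2\,ds+o(\delta^2).$$
By (5.4) at $t=0$, we also have $\mathcal C(\varepsilon\alpha)\le C\varepsilon^2\log(1/\varepsilon)=o(\delta^2)$. Lemma 4.4 and (5.5), followed by the supremum over $\vartheta$, give
$$\liminf_{\varepsilon\to0}\frac{V_\varepsilon-V_0}{g\delta^2}\ge\kappa .$$

(iii) We now prove the upper bound in (a), together with (c). Fix $\zeta\in(0,\frac12)$. Choose $0<r<\min(t_c,T-t_c)$ so small that
$$D(t)\ge(1-\zeta)\,g\,\min(|t-t_c|,r)^2\quad\text{on }[0,T].$$
For any strategy, Cauchy–Schwarz gives
$$\int_{|t-t_c|\ge r}|\mathbb E[\theta_t]|\,dt\le C_\zeta\sqrt{\mathcal L}.\tag{5.7}$$

Let $M_s=\mu_{t_c+s}$ for $-r\le s<r$, let $M_r=\mu$, and let $W_s=I_{t_c+s}-I_{t_c-r}$. Use the filtration $\mathcal F_{t_c+s}$ for $s<r$, and $\mathcal G_T$ at $s=r$. Then $\Sigma^M$ is the image of $\Sigma$ under the truncation of $t-t_c$ to $[-r,r]$, and
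$$\mathbb E[M_rW_r]=\int_{|t-t_c|<r}\mathbb E[\theta_t]\,dt .$$
For $\ell>0$, apply Lemma 5.5 with $p_1=w_c\varepsilon$ and $p_2=\ell(1-\zeta)g$. With (5.5) and (5.7), this gives
$$\mathcal K\le(\ell-1)\mathcal L+\big(\ell(1-\zeta)\big)^{-1/3}\kappa g\delta^2+C_\zeta\,\varepsilon\sqrt{\mathcal L}.\tag{5.8}$$

Take a family of strategies as in (c). By Lemma 4.3 and step (ii),
$$\mathcal K\ge J^B-V_0\ge(\kappa-o(1))g\delta^2 .$$
The choice $\ell=\frac12$ in (5.8) shows that $\mathcal L=O(\delta^2)$, so $\varepsilon\sqrt{\mathcal L}=o(\delta^2)$. The choice $\ell=1$, followed by $\zeta\to0$, then proves (a).

Moreover, every limit point $\Lambda$ of $\mathcal L/(g\delta^2)$ satisfies
$$\kappa\le(\ell-1)\Lambda+\ell^{-1/3}\kappa\qquad\text{for all }\ell>0 .$$
Equality holds at $\ell=1$, so the derivative of the right side vanishes there. Thus $\Lambda=\kappa/3$, which proves (c).

(iv) Finally, let $\mu$ be Gaussian and set $\vartheta^\varepsilon_s=\sqrt\delta\,\theta_{t_c+\delta s}\mathbf 1_{\{|\delta s|<r\}}$. By (5.5), (5.7) and $\mathcal L=O(\delta^2)$,
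$$\kappa-o(1)\le\frac{\mathcal K}{g\delta^2}\le\mathbb E\int\big(\vartheta^\varepsilon_s-s^2(\vartheta^\varepsilon_s)^2\big)ds+C\zeta+o(1).$$
Since $\kappa=3\lambda^2v_0$, inequality (5.6) gives $\limsup_{\varepsilon\to0}\mathbb E\int(\vartheta^\varepsilon_s-\vartheta^*_s)^2ds\le C\zeta$. Also $\Sigma(\{|t-t_c|\ge r\})\le C_\zeta\mathcal L\to0$. As $\zeta$ is arbitrary,
$$\operatorname{Var}(\mu_{t_c+\delta s})\to\int_{-\infty}^s(\vartheta^*_u)^2du ,$$
which is (d). ∎

*Proof of Theorem 5.2.* Let $\xi$ be as in (5.3). Since $t_c=0$, integration by parts gives
$$N=\int_0^T\rho'(t)(\mu-\mu_t)\,dt,\qquad\mathcal L=\int_0^TD'(t)\,v_t\,dt .$$
By Hölder's inequality,
$$\Big|\int_t^T\mathbb E[\theta_s]\,ds\Big|=\big|\mathbb E[(I_T-I_t)(\mu-\mu_t)]\big|\le Cn_t .\tag{5.9}$$
Integrating (5.9) in $t$ bounds $|\int_0^Ts\,\mathbb E[\theta_s]\,ds|$ by $C\int_0^Tn_t\,dt$. Since $\|I_T-B_T\|_{L^4}\le C$, we obtain
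$$\mathcal K=w_c\varepsilon\int_0^T\mathbb E[\theta_t]\,dt-\mathcal L+O\Big(\varepsilon\int_0^Tn_t\,dt\Big).\tag{5.10}$$

(i) For the lower bound, take the channel $\gamma_t=\beta\xi/\varepsilon$ with $\beta=2g/w_c$. Then $\mu_t=\mathbb E[\xi|\mathcal F_t]$ and $\alpha_t=\bar\alpha_t=\beta(\xi-\mu_t)/\varepsilon$. Hence
$$\mathbb E[\theta_t]=\frac{\varepsilon e_t^2}{\beta},\qquad v_t=\frac{\varepsilon^2e_t^2}{\beta^2}+O(\iota^2).$$
Lemma 5.4(i) gives $\int_0^Te_t^2dt\le2\mathsf H$, so Lemma 5.6 applies. It shows that the measure $e_t^2\,dt/(2\mathsf H)$ converges weakly to the Dirac mass at $0$.

For every $r\in(0,T)$,
$$\sup_t\,\mathbb E\Big[\Big(\int_0^t\alpha_s\,ds\Big)^2\Big]\le2r\int_0^re_s^2\,ds+2T\int_r^Te_s^2\,ds\le(4r+o(1))\mathsf H .$$
The left side is therefore $o(\mathsf H)$, and $\mathcal C(\varepsilon\alpha)=(2\eta^B+o(1))\varepsilon^2\mathsf H$. By Lemma 4.4 and (5.10),
$$V_\varepsilon-V_0\ge2\varepsilon^2\mathsf H\Big(\frac{w_c}\beta-\frac g{\beta^2}-\eta^B+o(1)\Big)=(\Theta+o(1))\,\varepsilon^2\mathsf H .$$

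(ii) For the upper bound, consider any strategy and any $r\in(0,T]$. We have
$$\int_0^r\mathbb E[\theta_t]\,dt=\mathbb E\int_0^r\bar\alpha_t(\xi-\mu_t)\,dt+\mathbb E[(I_r-B_r)(\mu-\xi)].$$
Since $\|\xi-\mu_t\|_{L^2}\le\sqrt{v_t}+\iota$ and $\int_0^Te_t^2dt\le2\mathsf H$, it follows that
$$\int_0^r\mathbb E[\theta_t]\,dt\le\int_0^re_t\sqrt{v_t}\,dt+o(\varepsilon\mathsf H).\tag{5.11}$$

Take strategies with $J^B=V_\varepsilon-o(\varepsilon^2\mathsf H)$. Use step (i), (5.10), (5.11) with $r=T$, and the bounds $n_t\le\sqrt{v_t}$ and $\mathcal L\ge c\int_0^Tv_t\,dt$. They give
$$-C\varepsilon^2\mathsf H\le\mathcal K\le C\varepsilon\sqrt{\mathsf H}\Big(\int_0^Tv_t\,dt\Big)^{1/2}-c\int_0^Tv_t\,dt+o(\varepsilon^2\mathsf H).$$
Thus $\int_0^Tv_t\,dt=O(\varepsilon^2\mathsf H)$, and Lemma 5.6 applies.

Fix $g'\in(0,g)$, and choose $r>0$ such that $D(t)\ge g'\min(t,r)$ on $[0,T]$. Then $\mathcal L\ge g'\int_0^rv_t\,dt$. By Lemma 4.3, (5.9)–(5.11) and $\mathbb E[\alpha_t^2]\ge e_t^2$,
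$$J^B-V_0\le\int_0^r\big(w_c\varepsilon e_t\sqrt{v_t}-g'v_t-\eta^B\varepsilon^2e_t^2\big)dt+o(\varepsilon^2\mathsf H).$$
Maximizing the integrand over $v_t$ gives
$$J^B-V_0\le\Big(\frac{w_c^2}{4g'}-\eta^B\Big)\varepsilon^2\int_0^re_t^2\,dt+o(\varepsilon^2\mathsf H).$$
The integral equals $(2+o(1))\mathsf H$. Letting $g'\uparrow g$ completes the proof. ∎

*Proof of Theorem 5.3.* Write $h=T-t$. By (4.3), $\rho(T)=T$ and $\rho(t)-\rho(T)=O(h^2)$. Hence (4.5) and (4.6) give
$$\mathcal K=\varepsilon\int_0^Th\,\mathbb E[\theta_t]\,dt-\mathcal L+O\Big(\varepsilon\Big(\int h^4\,d\Sigma\Big)^{1/2}\Big).\tag{5.12}$$
The constant in the statement equals $1/(6g)$.

(i) For the upper bound, choose $c_0>0$ such that $\tilde D:=D-c_0h^4\ge D/2$. The error in (5.12) is at most $c_0\int h^4d\Sigma+C\varepsilon^2$. Since $\mathbb E\int_0^T\theta_t^2dt\le v_0$,
$$\mathcal K\le\mathbb E\int_0^T\big(\varepsilon h\theta_t-(\tilde D+\varepsilon^2)\theta_t^2\big)dt+C\varepsilon^2\le\frac{\varepsilon^2}4\int_0^T\frac{h^2}{\tilde D+\varepsilon^2}\,dt+C\varepsilon^2 .$$
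By (5.1), replacing $\tilde D$ by $gh^3$ changes the last integral by $O(1)$. Therefore
$$V_\varepsilon-V_0\le\frac{\varepsilon^2}{6g}\log\frac1\varepsilon+C\varepsilon^2 .$$

(ii) For the lower bound, the broker uses the single bit $\xi=\mathbf 1_{\{\mu>\mathbb E[\mu]\}}$. Let $\Gamma$ be standard Gaussian, and choose $z$ with $\mathbb P(\Gamma>z)=\mathbb P(\xi=1)$. Let $\varphi$ equal $\mathbb E[\mu|\xi=1]$ on $(z,\infty)$ and $\mathbb E[\mu|\xi=0]$ elsewhere. Denote by $(c_j)$ its coefficients in the orthonormal Hermite basis. Then $c_1=\mathbb E[\Gamma\varphi(\Gamma)]>0$. Set
$$k_t=\frac{\varepsilon}{2gc_1h^2}\,\mathbf 1_{\{h\ge h_0\}},\qquad\tau_t=\int_0^tk_s^2\,ds ,$$
where $h_0$ is chosen so that $\tau_T=1$. Then $h_0$ is of exact order $\varepsilon^{2/3}$, and $\tau_t\le C\varepsilon^2h^{-3}$.

Apply Lemma 5.4(ii) with $\Gamma=\int_0^Tk_t\,dI_t$ and $K=\mathbf 1_{\{\Gamma>z\}}$. Then $\mu_T=\varphi(\Gamma)$ and $\mathcal C(\varepsilon\alpha)=O(\varepsilon^2)$. The Wiener chaos expansion of $\varphi(\Gamma)$ gives
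$$\mathbb E[\theta_t]=c_1k_t,\qquad\operatorname{Var}(\mu_t)=\sum_{j\ge1}c_j^2\,\tau_t^j .$$
We have $h^4\le CD(t)\le C\varepsilon^2/\tau_t$, and $\int_0^1\tau^{-1}d(\tau^j)\le2$ for $j\ge2$. So the terms with $j\ge2$ contribute $O(\varepsilon^2)$ to both $\mathcal L$ and $\int h^4d\Sigma$. The term $j=1$ contributes $O(\varepsilon^2)$ to $\int h^4d\Sigma$, and the atom at $T$ contributes nothing. By (5.12),
$$\mathcal K=\varepsilon^2\int_{h_0}^T\Big(\frac1{2gh}-\frac{D(T-h)}{4g^2h^4}\Big)dh+O(\varepsilon^2)=\frac{\varepsilon^2}{6g}\log\frac1\varepsilon+O(\varepsilon^2).$$
Lemma 4.4 concludes the proof. ∎

### 5.3 Proof of Lemmas 5.4–5.6

*Proof of Lemma 5.4.* (i) Let $p^k_t=\mathbb P(\xi=k|\mathcal F_t)$. By (4.4), $dp^k_t=\chi^k_t\,dI_t$ with $\chi^k_t=\mathbb E[\mathbf 1_{\{\xi=k\}}\alpha_t|\mathcal F_t]$. On $\{\xi=k\}$ we have $\bar\alpha_t=\chi^k_t/p^k_t$. Apply Itô's formula to $(p^k+\zeta)\log(p^k+\zeta)$ and let $\zeta\downarrow0$. With the convention $0/0=0$, this gives
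$$\mathbb E[p^k_r\log p^k_r]-p^k_0\log p^k_0=\frac12\,\mathbb E\int_0^r\frac{(\chi^k_t)^2}{p^k_t}\,dt .\tag{5.13}$$
Summing over $k$ proves (i).

(ii) Given $I$, draw $\mu$ from its conditional law given $f(\mu)=K$. Let $(\mathcal F_t)$ be the filtration of $I$, and write $p^k_t=\mathbb P(K=k|\mathcal F_t)=p^k_0+\int_0^t\chi^k_s\,dI_s$.

The measure $\mathbb P(\cdot|K=k)$ has density process $p^k/p^k_0$. By Girsanov's theorem, $I-\int_0^\cdot\chi^k_s/p^k_s\,ds$ is a Brownian motion under this measure. Under the same measure, $\mu$ is independent of $I$. So, with $\gamma=\chi^K/p^K$, the process $B=I-\int_0^\cdot\gamma_s\,ds$ is a Brownian motion for the augmentation of $\mathcal F_t\vee\sigma(\mu)$.

Formula (5.13) gives $\mathbb E\int_0^T\gamma_t^2dt=2H(\xi)$. The output $I$ is already an $(\mathcal F_t)$-martingale, so $\mathbb E[\gamma_t|\mathcal F_t]=0$ and $\alpha=\gamma$. ∎

*Proof of Lemma 5.5.* By Brownian scaling we may assume $p_1=p_2=1$. Let $\Delta=2r/n$ and $s_k=-r+k\Delta$ for $-1\le k\le n$. Write $\Delta_kW=W_{s_k}-W_{s_{k-1}}$. Then
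$$\mathbb E[M_rW_r]=\sum_{k=1}^n\mathbb E[M_{s_k}\Delta_kW].$$

Let $R_k$ be the conditional quantile function of $M_{s_k}$ given $(M_{s_0},\dots,M_{s_{k-1}})$. Let $\Phi$ be the standard normal distribution function, and $W'$ a Brownian motion started at time $s_{-1}$. Define recursively
$$X_k=R_k\big(X_0,\dots,X_{k-1};\ \Phi(\Delta_kW'/\sqrt\Delta)\big),\qquad0\le k\le n .$$
The sequence $(X_k)$ has the law of $(M_{s_k})$, and it is a martingale for the filtration of $W'$ at the grid times. Hence $X_n=\mathbb E[\mu]+\int\vartheta\,dW'$ for some $\vartheta$ admissible in (5.2).

Given $(M_{s_0},\dots,M_{s_{k-1}})$, the increment $\Delta_kW$ has law $\mathcal N(0,\Delta)$. The quantile coupling maximizes covariance, so $\mathbb E[X_k\Delta_kW']\ge\mathbb E[M_{s_k}\Delta_kW]$ for $k\ge1$. Also $\mathbb E[X_0\Delta_0W']\ge0$. Thus $\mathbb E\int\vartheta_s\,ds\ge\mathbb E[M_rW_r]$.

Finally, $\mathbb E[\vartheta_s^2]\,ds$ and $\Sigma^M$ give the same mass to each interval $(s_{k-1},s_k]$. Their second moments therefore differ by at most $2(r+\Delta)\Delta v_0$. Let $n\to\infty$. ∎

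*Proof of Lemma 5.6.* Since $v_t$ is nonincreasing, $v_r=O(\varepsilon^2\mathsf H)$. By Lemma 5.4(i), the first claim amounts to $H(\xi|\mathcal F_r)=o(\mathsf H)$.

Suppose that $H(\mu)=\infty$, so that $\mathsf H\to\infty$. Then (5.4) gives $H(\xi|\mathcal F_r)=O(\log\mathsf H)$, and $n_r\le\sqrt{v_r}=o(\varepsilon\mathsf H)$.

Suppose that $H(\mu)<\infty$. Then $(\mu,\mu_r)\to(\mu,\mu)$ in law, and lower semicontinuity of mutual information gives $H(\mu|\mathcal F_r)\to0$. Let $\mu^*$ be a most likely value of $\mu$ given $\mathcal F_r$. Then
$$p:=\mathbb P(\mu\ne\mu^*)\le H(\mu|\mathcal F_r)\to0 .$$
The variable $\mu-\mu_r$ has conditional mean zero, and it is conditionally constant on $\{\mu=\mu^*\}$. Hence
$$\mathbb E|\mu-\mu_r|\le2\,\mathbb E\big[|\mu-\mu_r|\mathbf 1_{\{\mu\ne\mu^*\}}\big]\le2\sqrt{p\,v_r}.$$
Interpolating between $L^1$ and $L^2$ gives $n_r\le\sqrt2\,p^{1/4}\sqrt{v_r}=o(\varepsilon)$.

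In both cases, $n_t\le2n_r$ for $t\ge r$. By Cauchy–Schwarz on $[0,r]$,
$$\int_0^Tn_t\,dt\le C\sqrt r\,\varepsilon\sqrt{\mathsf H}+2Tn_r .$$
Since $r$ is arbitrary and $\mathsf H$ is bounded away from zero, the last claim follows. ∎

## 6 Explicit examples

We show that each case occurs. Throughout, $h=T-s$. By (4.3), (R3) holds whenever $\eta^B>\eta$ and $T$ is small.

The other two examples use limiting parameters, where $a=\infty$ means $x_T=0$ and $a^B=\infty$ means $q_T=0$. Their conclusions persist for nearby admissible parameters, for two reasons:

- For $h$ in a compact subset of $(0,\infty)$, the boundary value problems depend analytically on $(b,\phi,\phi^B,1/a,1/a^B)$. So $G$ and $w$ converge in $C^2$ there.
- Near $h=0$, multiplying the equation for $x$ by $x$ gives $\int\dot x^2dt\le Ch^3$ when $b\le4a$. Hence $G\le Ch^3$ uniformly, and no maximizer appears near $h=0$.

**An interior critical time.** Take $b=\phi=\phi^B=0$, $a=\infty$, $\eta=1$, $\eta^B=a^B=\frac94$ and $T=2$. Then $x_t=(t-s)(T-t)/4$, and
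$$G=\frac{h^3(7-5h)}{432(1+h)},\qquad\frac{dG}{dh}=\frac{h^2}{36}\Big[\Big(\frac{2+h}{1+h}\Big)^2-\frac94\Big],\qquad w=\frac{h(2+h)}{2(1+h)} .$$
So (R1) holds, with $t_c=1$, $g=\frac1{96}$ and $w_c=\frac34$. The disclosure window has scale $\delta=(72\varepsilon)^{2/3}$.

**Immediate disclosure, with either sign.** Take $b=\phi=0$ and $a=a^B=\infty$. Assume that $\varrho=\eta^B/\eta<1$, and set $k=\sqrt{\phi^B/\eta^B}$. Then
$$G=\frac{(1-\varrho)h^3}{48\eta}+\frac{(1-\varrho)^2}{4\phi^B}\Big(h-\frac2k\tanh\frac{kh}2\Big),\qquad w=\frac{\varrho h}2+\frac{1-\varrho}k\tanh\frac{kh}2 .$$
Since $dG/dh>0$, (R2) holds for every $T$. As $T\to\infty$,
$$\Theta\longrightarrow2\eta^B\,\frac{2\varrho-1}{1-\varrho}.$$
On a long horizon, a small noise therefore helps the broker if $\eta/2<\eta^B<\eta$, and hurts him if $\eta^B<\eta/2$. In the second case his fees are large compared with his hedging costs. He wants his clients to learn quickly, and the noise makes it costly to inform them.

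## 7 Conclusion

We have computed the effect of a small observation noise on a committed informed broker whose noiseless critical time is unique and nondegenerate. Under perfect observation, his value depends on the law of the drift only through its mean and variance. Under noise, the correction depends on a martingale transport value when disclosure is delayed, and on entropy when disclosure is immediate. When there is no disclosure, its leading term does not depend on the law at all. In every case the correction is smaller than the order $\varepsilon$ of an insider's profit in Kyle's model, because hiding an order forces the broker to reveal information at a time he would not otherwise choose.

We have evaluated $\kappa(\mu)$ in closed form only for Gaussian drifts. Degenerate critical times, finitely many traders, and a broker who cannot see the tape are not treated here.

## References

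[1] B. Acciaio and U. Çetin. Schrödinger's problem with constraints. arXiv:2605.05904, 2026.

[2] R. Aïd, O. Bonesini, G. Callegaro and L. Campi. Continuous-time persuasion by filtering. arXiv:2410.07735, 2024.

[3] A. Aqsha, F. Drissi and L. Sánchez-Betancourt. Strategic learning and trading in broker-mediated markets. arXiv:2412.20847, 2024.

[4] K. Back. Insider trading in continuous time. *Review of Financial Studies* 5, 1992.

[5] J. Backhoff-Veraguas, M. Beiglböck, M. Huesmann and S. Källblad. Martingale Benamou–Brenier: a probabilistic perspective. *Annals of Probability* 48, 2020.

[6] K. Bagwell. Commitment and observability in games. *Games and Economic Behavior* 8, 1995.

[7] P. Bergault, P. Cardaliaguet and C. Rainer. Mean field games in a Stackelberg problem with an informed major player. *SIAM Journal on Control and Optimization* 62, 2024.

[8] P. Bergault, P. Cardaliaguet and W. Yan. Optimal hedging of an informed broker facing many traders. arXiv:2506.08992, 2025.

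[9] Á. Cartea, A. Mathieu and L. Sánchez-Betancourt. Market making and informed trading: leakage of information and adverse selection. arXiv:2612.18365, 2026.

[10] U. Çetin. Insider trading with penalties, entropy and quadratic BSDEs. arXiv:2311.12743, 2023.

[11] G. Cisternas and A. Kolb. Signaling with private monitoring. arXiv:2007.15514, 2020.

[12] B. De Meyer. Price dynamics on a stock market with asymmetric information. *Games and Economic Behavior* 69, 2010.

[13] T. E. Duncan. On the calculation of mutual information. *SIAM Journal on Applied Mathematics* 19, 1970.

[14] M. Fujisaki, G. Kallianpur and H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka Journal of Mathematics* 9, 1972.

[15] T. T. Kadota, M. Zakai and J. Ziv. Mutual information of the white Gaussian channel with and without feedback. *IEEE Transactions on Information Theory* 17, 1971.

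[16] A. S. Kyle. Continuous auctions and insider trading. *Econometrica* 53, 1985.

[17] G. Maggi. The value of commitment with imperfect observability and private information. *RAND Journal of Economics* 30, 1999.

[18] A. Rényi. On the dimension and entropy of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae* 10, 1959.

[19] Y. Wu and S. Verdú. MMSE dimension. *IEEE Transactions on Information Theory* 57, 2011.

[20] M. Yor. Entropie d'une partition, et grossissement initial d'une filtration. In *Grossissements de filtrations: exemples et applications*, Lecture Notes in Mathematics 1118, Springer, 1985.
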